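# Recovering the Effective Subspace and Its Dimension in Polynomial Time for Arbitrary Links and Semi-Log-Convex Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a response $Y$ depends on $X\in\mathbb R^m$ only through the projection of $X$ onto an unknown subspace. We give an algorithm that finds the dimension of this subspace, and the subspace itself to accuracy $\delta$, with time and sample size polynomial in $m$ and $1/\delta$. The conditional law of $Y$ given the projection is fixed but arbitrary, and need not be continuous. The law of $X$ is unknown. We assume that its density satisfies $-\nabla^2\log p\preceq JI$, that its one-dimensional projections have bounded third moments, and that it has exponential tails inside the subspace. The first condition holds after adding Gaussian noise of fixed variance to any random vector, so $X$ may be multimodal, strongly dependent, and heavy-tailed in the other directions. The degree of the polynomial depends on the conditional law and on the constants in the assumptions. We also show, under the randomized exponential time hypothesis, that the problem is intractable if the condition on the density is dropped, or if the subspace is only approximately effective.

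## 1. Introduction

Supervised dimensionality reduction asks for a few linear combinations of an explanatory variable $X\in\mathbb R^m$ that carry all of its information about a response $Y$. Their span is called the *effective subspace*. Fukumizu, Bach and Jordan (2003) sought it without a model for the conditional law of $Y$, which we call the *link*, and without a model for the law of $X$, which we call the *design*. Their method, kernel dimensionality reduction (KDR), minimizes a contrast built from conditional covariance operators. They later proved consistency of a global minimizer of such a contrast (Fukumizu et al., 2009).

This leaves a basic question. The contrast is not convex, exhaustive search takes time exponential in $m$, and the dimension of the subspace must be supplied. Can the effective subspace actually be computed in high dimension when both the link and the design are unknown? We show that it can, together with its dimension, for a large nonparametric class of designs.

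Inverse regression methods (Li, 1991; Cook and Weisberg, 1991) are fast, but they rely on linearity conditions on the design and miss some links. Score-based methods (Härdle and Stoker, 1989; Babichev and Bach, 2018) allow general designs, but require the score of an $m$-dimensional density. Gradient and local regression methods (Samarov, 1993; Hristache et al., 2001; Xia, 2007; Fukumizu and Leng, 2014) also allow general designs. They assume smooth links, and their general guarantees treat $m$ as fixed. The same is true of the semiparametric estimating equations of Ma and Zhu (2012).

Polynomial-time recovery is well understood for Gaussian and spherical designs (Chen and Meka, 2020; Damian et al., 2024, 2025; Latourelle-Vigeant and Misiakiewicz, 2026), where orthogonal polynomials are explicit. Diakonikolas et al. (2026) study classification with multi-index models under log-concave designs. Chandrasekaran et al. (2024) use polynomial regression under general tail conditions, and obtain a predictor rather than a subspace. To our knowledge, no earlier result gives time polynomial in $m$ and $1/\delta$ for arbitrary links under unknown, multimodal, dependent designs.

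The work closest to the first stage of our method extracts a subspace from the gradients of a fitted polynomial or kernel regressor. This was analyzed for Gaussian designs by Diakonikolas et al. (2021), and on the hypercube by Zhu et al. (2026). With an arbitrary link and an unknown design, an accurate regressor need not have accurate gradients. We observe that its gradients are nevertheless accurate in a negative Sobolev norm, with a constant independent of $m$. The score of the design appears in the proof but is never estimated.

This stage reaches any fixed accuracy, but its exponent grows with the accuracy. The second stage removes that growth. It uses conditional cross-covariances, in the spirit of Fukumizu et al. (2003) and Ma and Zhu (2012). We prove that, near the effective subspace, finitely many of them measure the distance to it up to constant factors and supply a direction of descent, even for a merely measurable link. The same quantities determine the dimension.

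Section 2 states the problem and the main theorem. Section 3 describes the method and deduces the theorem from three propositions. Section 4 gives the computational lower bound, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. The effective subspace under an unknown design

A *frame* is a matrix with orthonormal columns. Let $B$ be an $m\times r$ frame with $r\ge1$ and column space $S$, and put $U=B^TX$. We observe independent copies of $(X,Y)\in\mathbb R^m\times\mathbb R^\ell$, where

$$P(Y\in\cdot\mid X)=\kappa(\cdot\mid U) \tag{1}$$

for a Markov kernel $\kappa$, the link. We take $\kappa$ to be *minimal*: there is no $a\ne0$ with $\kappa(\cdot\mid u+ta)=\kappa(\cdot\mid u)$ for Lebesgue-almost all $(u,t)$. When $X$ has a density this is only a normalization, since such a direction could be deleted.

A design is *admissible*, with constants $J$ and $K$, if the following hold.

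**(A1)** $X$ has a positive $C^2$ density $p$ that is *semi-log-convex*: $-\nabla^2\log p\preceq JI$.

**(A2)** $E|v\cdot X|^3\le K^3$ for every unit vector $v$.

**(A3)** $E\exp(|U|/K)\le2$.

Condition (A1) bounds the Hessian on the side opposite to log-concavity. It forbids sharp peaks, but allows any number of modes with arbitrarily deep valleys between them. If $X=X_0+\tau G$, where $X_0$ is arbitrary and $G$ is an independent standard Gaussian vector, then

$$-\nabla^2\log p(x)=\tau^{-2}I-\tau^{-4}\operatorname{Cov}(X_0\mid X=x),$$

so (A1) holds with $J=\tau^{-2}$.

We count real arithmetic operations. Elementary functions, Gaussian sampling and eigendecompositions are allowed at their usual cost.

**Theorem 1** *There is an algorithm, with a single integer tuning parameter $L$, that has the following property. For every minimal link $\kappa$ and all $J,K$ there is $L_0=L_0(\kappa,J,K)$ such that, for all $L\ge L_0$, all $m$, all $\delta\in(0,1/2]$, and every distribution satisfying (1) and (A1)–(A3), the algorithm returns with probability at least $0.9$ a frame $\hat B$ with exactly $r$ columns and*

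$$\|\hat B\hat B^T-BB^T\|_F\le\delta .$$

*It uses at most $(m/\delta)^{C_L}$ samples and operations, where $C_L$ depends only on $L$ and $\ell$. Its only inputs are $L$, $\delta$ and the samples.*

Some dependence of the exponent on the link is to be expected. Even for Gaussian designs, statistical query lower bounds rule out one exponent for all links (Damian et al., 2024).

From now on, $c$ and $C$ denote positive constants depending only on $(\kappa,J,K)$. The word "uniformly" refers to all $m$, all $B$ and all admissible designs. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

## 3. A polynomial-time method for dimensionality reduction

For each dimension $d$, fix an enumeration $z_1,z_2,\dots$ of $\mathbb Q^d$, and let $\varphi_i(w)=\exp(-|w-z_i|^2)$. The dimension will be clear from the argument. Both $\varphi_i$ and $|\nabla\varphi_i|$ are bounded by one.

These functions span a dense subspace of $C_0(\mathbb R^d)$ and of $C^1_0(\mathbb R^d)$. Indeed, a functional that annihilates them is a tempered distribution whose convolution with a Gaussian vanishes, and is therefore zero.

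On the response space we write $g_j$ for $\varphi_j$, and we put

$$f_j(u)=\int g_j(y)\,\kappa(dy\mid u)\in[0,1].$$

The $g_j$ determine probability measures. Minimality thus says that no $a\neq0$ satisfies $\partial_af_j=0$, in the sense of distributions, for all $j$.

The error of a frame $A$, with any number of columns, is

$$\theta(A)=\|(I-AA^T)B\|_F .$$

If $A$ has fewer than $r$ columns, then $\theta(A)\ge1$. If it has $r$ columns, then $\|AA^T-BB^T\|_F=\sqrt2\,\theta(A)$.

### 3.1 Weak gradients of a kernel regressor

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $\sum_{k=0}^L(x\cdot x')^k$. It consists of the polynomials of degree at most $L$, and its squared norm is the sum of the squared Frobenius norms of the symmetric coefficient tensors. In particular, for a polynomial $\pi$ on $\mathbb R^r$, the norm of $\pi(B^T\cdot)$ does not depend on $B$, on $m$, or on $L\ge\deg\pi$.

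To control heavy tails we use the cutoff $\chi(x)=\chi_0(|x|/(Lm))$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$ and $|\chi_0'|\le2$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define

$$q_j=\arg\min_{q\in\mathcal H}\ E\big[\chi(X)^2(g_j(Y)-q(X))^2\big]+\frac1L\|q\|_{\mathcal H}^2. \tag{2}$$

We test the gradient of $q_j$ against polynomials normalized by

$$\mathcal N(\psi)^2=E(\chi\psi)^2+E|\nabla(\chi\psi)|^2+\|\psi\|_{\mathcal H}^2,$$

where functions inside expectations are evaluated at $X$. This defines a positive semidefinite $m\times m$ matrix $\Gamma$ through

$$v^T\Gamma v=\sum_{j=1}^L2^{-j}\sup_{\psi\in\mathcal H,\ \mathcal N(\psi)\le1}\big(E[\chi^3\psi\,\partial_vq_j]\big)^2. \tag{3}$$

Each supremum is a squared dual Euclidean norm, so $\Gamma$ is computed by linear algebra. Let $\hat\Gamma$ be the same matrix with all expectations replaced by sample means.

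**Proposition 2** *With $(2m)^{C_L}$ samples, and with probability at least $0.99$, the frame $A$ of the $r$ leading eigenvectors of $\hat\Gamma$ satisfies $\theta(A)\le\epsilon_L$. Here $\epsilon_L\to0$ uniformly as $L\to\infty$.*

### 3.2 Conditional cross-covariances

Let $A$ be a candidate frame and let $h\in(0,1]$. With $N$ an independent standard Gaussian vector, set

$$W=A^TX+hN,\qquad R_j=g_j(Y)-E[g_j(Y)\mid W].$$

For a second frame $A'$, define $\Psi_{ij}(A,A')=(\Psi^0_{ij},\Psi^1_{ij})\in\mathbb R\times\mathbb R^m$ by

$$\Psi^0_{ij}=E[R_j\,\varphi_i(A'^TX)],\qquad \Psi^1_{ij}=E[R_j\,\varphi_i(A'^TX)\,X]. \tag{4}$$

These are expected conditional covariances given $W$. They would all vanish if $Y$ and $X$ were conditionally independent given $W$. The next proposition is a quantitative form of this fact and of its converse, with constants free of $m$.

**Proposition 3** *There are $\theta_0\in(0,1/2]$, an integer $i_0$, and constants $c,C$, all depending only on $(\kappa,J,K)$, such that the following hold. Write $\theta=\theta(A)$.*

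*(a) If $A$ has $r$ columns and $\theta\le1/2$, then $|\Psi_{ij}(A,A')|\le C(\theta+h)$ for all $i$, $j$ and $A'$.*

*(b) If $A$ has $r$ columns, $\theta\le\theta_0$ and $h\le\theta_0\theta$, then for some $i,j\le i_0$,*

$$|B^T(I-AA^T)\Psi^1_{ij}(A,A)|\ge c\,\theta^2 .$$

*In particular, $|\Psi_{ij}(A,A)|\ge c\,\theta$.*

*(c) If $\theta\ge\theta_0$, and $A'$ has $r$ columns and $\theta(A')\le c$, then $|\Psi^0_{ij}(A,A')|\ge c$ for some $i,j\le i_0$.*

Estimating (4) requires smoothing only in the dimension of $W$.

**Proposition 4** *Let $L\ge\max(K,2)$, let $\beta\in(0,1)$, and let $A$ and $A'$ have at most $L$ columns. For $i,j\le L$, the vector $\Psi_{ij}(A,A')$ can be estimated to Euclidean accuracy $h$, with probability at least $1-\beta$, using $(2m/(h\beta))^{C_L}$ samples and operations.*

### 3.3 The algorithm

Set $h=\delta/L^3$. Every estimate $\hat\Psi$ below is computed to accuracy $h$ from fresh samples.

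1. For each $d\le\min(L,m)$, take the $d$ leading eigenvectors of $\hat\Gamma$ as the root of a tree.
2. Grow each tree to depth $\lceil L^2\log(L/\delta)\rceil$. The children of a frame $A$ with $d$ columns are the orthonormalizations of
$$A\pm\frac1L(I-AA^T)\hat\Psi^1_{ij}(A,A)\,e_k^T,\qquad i,j\le L,\quad k\le d .$$
Let $\mathcal A$ be the set of all nodes of all trees.
3. Accept $A\in\mathcal A$ if $|\hat\Psi_{ij}(A,A')|\le\delta/L$ for all $A'\in\mathcal A$ and all $i,j\le L$. Return an accepted frame with the fewest columns.

**Proof of Theorem 1** Each node has at most $2L^3$ children, so $|\mathcal A|\le\delta^{-C_L}$. By Propositions 2 and 4 and a union bound, the cost is $(m/\delta)^{C_L}$ after enlarging $C_L$, and all estimates meet their tolerances with probability at least $0.9$. We work on this event and take $L$ large.

*Some node is accurate.* The root with $r$ columns has error at most $\theta_0$. Consider a node $A$ in its tree with $\delta/L^2<\theta\le\theta_0$, so that $h\le\theta/L$. By Proposition 3(a) and (b), one of the vectors $\gamma=(I-AA^T)\hat\Psi^1_{ij}(A,A)$ satisfies

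$$|\gamma|\le C\theta,\qquad |B^T\gamma|\ge c\theta^2-\theta h\ge c\theta^2/2 .$$

Let $O=A^TB$, whose singular values lie in $[1/2,1]$. For $t=\pm1/L$, the corresponding child $A_+$ satisfies

$$\theta(A_+)^2\le\|B-(A+t\gamma e_k^T)O\|_F^2\le\theta^2-2t\,e_k^TOB^T\gamma+t^2|\gamma|^2 .$$

For a suitable $k$ and sign this is at most $(1-c/L)\theta^2$, with a new constant $c$. The depth in step 2 therefore suffices to reach a node $A^*$ with $r$ columns and $\theta(A^*)\le\delta/L^2$.

*The selected node is accurate.* By Proposition 3(a), $A^*$ is accepted. So the output $\hat B$ has at most $r$ columns, and $|\Psi_{ij}(\hat B,A')|\le2\delta/L$ for all $A'\in\mathcal A$ and $i,j\le L$. Proposition 3(c) with $A'=A^*$ gives $\theta(\hat B)<\theta_0$. Hence $\hat B$ has exactly $r$ columns. If $\theta(\hat B)\ge\delta/2$, then Proposition 3(b) gives $c\delta/2\le2\delta/L$, which is false for large $L$. ■

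## 4. Computational limits

Theorem 1 uses both the regularity of the density and the exactness of (1). Neither can simply be dropped, even if $X$ has exponential tails in every direction. We assume the randomized exponential time hypothesis (ETH): 3-SAT with $n$ clauses has no bounded-error algorithm running in time $2^{o(n)}$.

**Theorem 5** *There are constants $K$ and $\tau_0>0$, and for each $\tau\in[0,\tau_0]$ a class $\mathcal C_\tau$ of distributions with $Y$ uniform on $\{\pm1\}$, with the following properties. Every member satisfies $E\exp(|v\cdot X|/K)\le2$ for all unit $v$. It has a six-dimensional projection $U$ for which (A2) and (A3) hold, and the law of $(U,Y)$ depends only on $\tau$. Moreover:*

*(a) If $\tau=0$, then (1) holds with a minimal link, and $Y$ is a function of $U$.*

*(b) If $\tau>0$, then (A1) holds with $J=\tau^{-2}$, and a fixed function of $U$ equals $Y$ with probability at least $0.99$.*

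*(c) Assume randomized ETH, and fix $\tau$, $r'\ge1$ and $\epsilon>0$. No polynomial-time algorithm finds, for every member of $\mathcal C_\tau$ and with probability at least $2/3$, an $m\times r'$ frame $A$ such that the laws of $A^TX$ given $Y=1$ and given $Y=-1$ are at bounded-Lipschitz distance at least $\epsilon$.*

In case (a), polynomial regression predicts $Y$ to any fixed accuracy in polynomial time, because $U$ has a fixed law with exponential tails. So without (A1), finding the subspace can be harder than prediction.

Case (b) bears on contrast functions. Consider any measure of dependence between $A^TX$ and $Y$ that is continuous under weak convergence and vanishes exactly at independence. By (c) and compactness, it cannot be maximized to arbitrary fixed accuracy in polynomial time over admissible designs with general responses. Thus Theorem 1 could not come from a general-purpose optimizer for such a contrast.

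## 5. Conclusion

For every fixed link, the effective subspace and its dimension can be computed in polynomial time under (A1)–(A3). The design need not be known, elliptical, log-concave or a product, and three moments suffice outside the subspace. Weak gradients locate the subspace roughly, and conditional cross-covariances refine it and select its dimension.

The theorem establishes tractability, and we do not claim that the algorithm is practical. The threshold $L_0$ comes from compactness and is not explicit, and the power of $1/\delta$ has not been optimized. Discrete designs are not covered. It would be interesting to determine the best exponent of $m$ as a function of the link and of $J$.

## Appendix A. Proofs for Section 3

### A.1 Admissible designs

Write $\sigma=\nabla\log p(X)$ and $D_v\psi=\partial_v\psi+\psi\,v\cdot\sigma$.

**Lemma 6** *Assume (A1), and let $v$ be a unit vector.*

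*(i) $E\exp(t\,v\cdot\sigma)\le\exp(Jt^2/2)$ for all $t$.*

*(ii) $E\,D_v\psi=0$ if $\psi$ is $C^1$ along lines parallel to $v$, and $\psi$, $\partial_v\psi$ and $\psi\,v\cdot\sigma$ are integrable.*

*(iii) $E(D_v\psi)^2\le E(\partial_v\psi)^2+JE\psi^2$ for $\psi\in C_c^\infty(\mathbb R^m)$.*

*(iv) For an $m\times d$ frame $A$, the density $\rho$ of $A^TX$ is at most $(J/2\pi)^{d/2}$, and $\log\rho+J|\cdot|^2/2$ is convex.*

*(v) $\operatorname{Var}(v\cdot X\mid(I-vv^T)X)\ge1/(2J)$ almost surely.*

**Proof** Convexity of $\log p+J|\cdot|^2/2$ gives

$$p(x+z)\ge p(x)\exp\big(z\cdot\nabla\log p(x)-J|z|^2/2\big).$$

Integrating in $x$ proves (i). Integrating in $z$ gives $p\le(J/2\pi)^{m/2}$, and the same argument works with subgradients. Integrals of log-convex functions are log-convex by Hölder's inequality, which proves (iv).

A conditional density on a line also satisfies (A1), so it is at most $(J/2\pi)^{1/2}$. A density bounded by $b$ has variance at least $1/(12b^2)$, and this proves (v).

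For (ii), on almost every line parallel to $v$ the function $\psi p$ and its derivative are integrable. The derivative therefore integrates to zero.

For (iii), expand the square and apply (ii) to $\psi^2\,v\cdot\sigma$. This gives $E(D_v\psi)^2=E(\partial_v\psi)^2-E[\psi^2\partial_v^2\log p]$. ■

Let $\mathcal D$ be the set of densities $\rho$ on $\mathbb R^r$ for which $\log\rho+J|\cdot|^2/2$ is convex and $\int e^{|u|/K}\rho\le2$. It contains the density of $U$ for every admissible design.

**Lemma 7** *The set $\mathcal D$ is compact under locally uniform convergence, and its members are positive and locally Lipschitz. For measurable $F$ of polynomial growth, $\int F\rho$ and $\int F\nabla\rho$ are continuous on $\mathcal D$.*

**Proof** The convex functions $\log\rho+J|\cdot|^2/2$ are uniformly bounded above on each ball. By tightness, each exceeds a fixed constant at some point of a fixed ball. Convexity then bounds them below on each ball, so they are locally uniformly Lipschitz.

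Any sequence thus has a subsequence that converges locally uniformly, with gradients converging almost everywhere. The exponential moment keeps the limit in $\mathcal D$. The proof of Lemma 6(i) gives $\int|\nabla\rho|^2/\rho\le C$. With the exponential moment and the Cauchy–Schwarz inequality, this makes the tails of both integrals uniformly small. ■

**Lemma 8** *There are an integer $j_0$, a finite set $\mathcal P$ of polynomials on $\mathbb R^r$, and $c>0$ with the following property. For every admissible design and every unit $v\in\mathbb R^m$, some $j\le j_0$ and $\pi\in\mathcal P$ satisfy*

$$\big|E\big[f_j(U)\,D_v(\pi\circ B^T)\big]\big|\ge c\,|B^Tv| .$$

**Proof** Let $a=B^Tv$, and let $\rho$ be the density of $U$. Applying Lemma 6(ii) to test functions of $U$ gives $E[v\cdot\sigma\mid U]=\partial_a\log\rho(U)$. The expectation in the lemma is therefore $\int f_j\,\partial_a(\pi\rho)$.

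Fix $\rho\in\mathcal D$ and a unit vector $a$, and suppose that this integral vanishes for all $j$ and $\pi$. The function

$$t\mapsto\int f_j\,\partial_a(e^{it\cdot u}\rho)\,du$$

is analytic in a complex neighbourhood of $\mathbb R^r$ and has zero Taylor series at the origin, so it vanishes. By Fourier inversion and mollification, $\int f_j\,\partial_a(\psi\rho)=0$ for every compactly supported Lipschitz $\psi$. Taking $\psi=\psi_0/\rho$ with $\psi_0\in C_c^\infty$ gives $\partial_af_j=0$ for all $j$, contrary to minimality.

So for each $(\rho,a)$ some integral is nonzero. Lemma 7 and a finite cover of the product of $\mathcal D$ with the unit sphere complete the proof. ■

### A.2 Weak gradients

**Proof of Proposition 2** Put $\eta_j=\|\chi(q_j-f_j(U))\|_2$. By (1) and (2), every polynomial $\pi$ of degree at most $L$ satisfies

$$\eta_j^2\le E(f_j(U)-\pi(U))^2+\frac1L\|\pi\circ B^T\|_{\mathcal H}^2 .$$

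In particular $\eta_j\le1$. Polynomials are dense in $L^2(\rho)$ for each $\rho\in\mathcal D$, because of the exponential moment. By Lemma 7, finitely many polynomials achieve any prescribed error on all of $\mathcal D$. Hence, for each $j$, we have $\eta_j\to0$ uniformly as $L\to\infty$.

Let $v$ be a unit vector. Lemma 6(ii) gives $E[\chi^3\psi\,\partial_vq_j]=-E[q_jD_v(\chi^3\psi)]$. Also,

$$D_v(\chi^3\psi)=\chi\,\big(\chi D_v(\chi\psi)+2(\partial_v\chi)\chi\psi\big).$$

By Lemma 6(iii), the expression in parentheses has $L^2$ norm at most $C\mathcal N(\psi)$. Consequently

$$\big|E[\chi^3\psi\,\partial_vq_j]+E[f_j(U)D_v(\chi^3\psi)]\big|\le C\eta_j\,\mathcal N(\psi). \tag{5}$$

The constant depends neither on $m$ nor on the degree of $\psi$.

If $v\perp S$, then $f_j(U)$ is constant along $v$, and the second expectation in (5) vanishes by Lemma 6(ii). Thus

$$v^T\Gamma v\le C\sum_{j\le L}2^{-j}\eta_j^2,$$

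which tends to zero uniformly.

If $v\in S$, take $j$ and $\psi=\pi\circ B^T$ from Lemma 8. Then $\mathcal N(\psi)\le C$ by (A3). We have $P(\chi(X)<1)\le K^2/L^2$ and $|\nabla\chi|\le2/L$. By (A3) and Lemma 6(i), it follows that $D_v(\chi^3\psi)-D_v\psi\to0$ in $L^1$, uniformly. So (5) gives $v^T\Gamma v\ge c$ for large $L$.

Finally, work in an orthonormal basis of scaled monomials in $\mathcal H$. The matrix $\Gamma$ is built from at most $(2m)^{C_L}$ expectations of functions bounded by $(2m)^{C_L}$. The operations used are sums, products, and inverses of matrices that are at least $I/L$. The same is true of $\hat\Gamma$. Hoeffding's inequality therefore gives $\|\hat\Gamma-\Gamma\|_{\rm op}\le1/L$ with the stated probability and sample size.

On this event the $r$-th eigenvalue of $\hat\Gamma$ is at least $c/2$. Since $\hat\Gamma\succeq0$, we get $\hat\Gamma\succeq(c/2)AA^T$. Hence $|A^Tv|\to0$ uniformly over unit vectors $v\perp S$. To conclude, note that $\theta(A)=\|(I-BB^T)A\|_F$ when $A$ has $r$ columns. ■

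### A.3 Conditional cross-covariances

Let $A$ have $r$ columns, with $\theta=\theta(A)\le1/2$. The singular values of $O=A^TB$ lie in $[\sqrt{1-\theta^2},1]$. Put $\Delta=(I-BB^T)AO^{-T}$. Then

$$AO^{-T}=B+\Delta,\qquad B^T\Delta=0,\qquad \theta\le\|\Delta\|_F\le\frac{\theta}{\sqrt{1-\theta^2}},\qquad \|A^T\Delta\|_F\le2\theta^2. \tag{6}$$

Conditioning on $W$ is the same as conditioning on

$$\tilde W=O^{-1}W=U+Z,\qquad Z=\Delta^TX+hO^{-1}N .$$

We have $\|Z\|_3\le C(\theta+h)$, and $Z$ is unchanged when $X$ is translated along $S$.

For $\lambda\in[0,1]$, the singular values of $B+\lambda\Delta$ are at least one. By Lemma 6(iv), the vectors $U+\lambda Z$ have uniformly bounded densities, and they are uniformly tight. So if uniformly bounded functions $f^{(n)}$ converge to $f$ almost everywhere, then

$$\sup\|(f^{(n)}-f)(U+\lambda Z)\|_4\to0, \tag{7}$$

where the supremum is over all designs, $A$, $h$ and $\lambda$.

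For bounded measurable $f$ and a function $H$ of $X$, define

$$\mathcal E(f,H)=E\big[f(U)(H-E[H\mid W])\big].$$

By (1), $E[R_jH]=\mathcal E(f_j,H)$. The next lemma bounds this quantity without any derivative of $f$.

**Lemma 9** *Let $H=\varphi_i(A'^TX)\,\zeta$, where $\zeta=1$ or $\zeta=v\cdot X$ for a unit vector $v$. Then*

$$|\mathcal E(f,H)|\le C(\theta+h)\sup_{0\le\lambda\le1}\|f(U+\lambda Z)\|_4 .$$

**Proof** Write $\nabla_S=B^T\nabla_x$ and $\xi=B^T\sigma$. Let $k$ be the Gaussian density of $hO^{-1}N$, and put $k_w=k(w-U-\Delta^TX)$. The function

$$\mu(w)=E[H\mid\tilde W=w]=\frac{E[Hk_w]}{E[k_w]}$$

is smooth. Since $\nabla_wk_w=-\nabla_Sk_w$, Lemma 6(ii) gives

$$\nabla_wE[Hk_w]=E[(\nabla_SH+H\xi)k_w]. \tag{8}$$

By the quotient rule, $\nabla\mu(\tilde W)=E[\Lambda\mid W]$, where

$$\Lambda=\nabla_SH+(H-\mu(\tilde W))\,\xi .$$

We have $\|H\|_3+\|\nabla_SH\|_3\le C$ by (A2), and $\|\xi\|_{15}\le C$ by Lemma 6(i). Hence $\|\Lambda\|_{5/2}\le C$.

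Suppose first that $f\in C_c^\infty$. Subtracting $f(\tilde W)$ from $f(U)$ does not change $\mathcal E$, so

$$\mathcal E(f,H)=-\int_0^1E\big[Z\cdot\nabla f(U+\lambda Z)\,(H-\mu(\tilde W))\big]\,d\lambda .$$

Condition on $N$ and integrate by parts along $S$, using Lemma 6(ii). Translations along $S$ fix $Z$, and shift $U$ and $\tilde W$ equally. We obtain

$$\mathcal E(f,H)=\int_0^1E\big[f(U+\lambda Z)\;Z\cdot(\Lambda-E[\Lambda\mid W])\big]\,d\lambda .$$

By (7), this identity extends to all bounded measurable $f$. Hölder's inequality finishes the proof, since $\frac14+\frac13+\frac25<1$. ■

**Proof of Proposition 3(a)** Apply Lemma 9 to $f_j$, and take the supremum over $v$. ■

**Proof of Proposition 3(b)** Put $V=\Delta^TX/\theta$. We claim that, for suitable $\theta_0$, $i_0$ and $c$,

$$\max_{i,j\le i_0}\big|\mathcal E\big(f_j,\varphi_i(A^TX)V\big)\big|\ge c\,\theta . \tag{9}$$

This suffices. Indeed, (9) says that $|\Delta^T\Psi^1_{ij}|\ge c\theta^2$ for some $i,j\le i_0$. By (6) and part (a),

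$$B^T(I-AA^T)\Psi^1_{ij}=-\Delta^T(I-AA^T)\Psi^1_{ij},$$

and the right side is within $C\theta^3$ of $-\Delta^T\Psi^1_{ij}$. It remains only to decrease $\theta_0$ and $c$.

Suppose that the claim fails. Then there is a sequence of designs and frames, with $m$ allowed to vary, along which $\theta\to0$, $h/\theta\to0$, and

$$\theta^{-1}\mathcal E\big(f_j,\varphi_i(A^TX)V\big)\to0\qquad\text{for all }i,j. \tag{10}$$

Pass to a subsequence along which $O$ converges to an orthogonal matrix $O_*$, the density of $U$ converges to some $\rho\in\mathcal D$, and $\Delta^T\Delta/\theta^2$ converges to a matrix $Q\succeq0$. By (6), $\operatorname{tr}Q=1$.

*Step 1: a limiting covariance field.* Let $\tilde\rho$ be the density of $\tilde W$, and let $\tilde V=V-E[V\mid W]$. Define the matrix-valued function

$$M(w)=\tilde\rho(w)\,E[\tilde V\tilde V^T\mid\tilde W=w].$$

Differentiate as in (8). We have $\nabla_SV=0$, and the terms that differentiate the conditional mean vanish because $\tilde V$ is conditionally centered. Thus

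$$\partial_lM(w)=\tilde\rho(w)\,E[\tilde V\tilde V^T\xi_l\mid\tilde W=w].$$

Both $\tilde V\tilde V^T$ and $\tilde V\tilde V^T\xi_l$ are bounded in $L^{5/4}$, and $\tilde\rho\le C$. So $M$ is bounded in the Sobolev spaces $W^{1,1}(\mathbb R^r)$ and $W^{1,5/4}(\mathbb R^r)$. Along a further subsequence, it converges weakly in the second space to some $M_*$, which belongs to both.

Fix $a\in\mathbb R^r$, and put $v=(I-AA^T)\Delta a/\theta$. The noise $N$ and the projection of $X$ orthogonal to $v$ determine both $W$ and $a\cdot V-v\cdot X$. By Lemma 6(v) and (6),

$$\operatorname{Var}(a\cdot V\mid W)\ge\frac{|v|^2}{2J}\ge\frac{|\Delta a|^2/\theta^2-4\theta^2|a|^2}{2J}.$$

Since $\tilde\rho$ converges weakly to $\rho$, we get $M_*\succeq\rho Q/(2J)$ almost everywhere.

If $Qa=0$, then $\int a^TMa\le K^2|\Delta a|^2/\theta^2\to0$, so $M_*a=0$. Hence the symmetric matrix $M_*(w)$ vanishes on the kernel of $Q$ and is bounded below on its range. For a constant $C_Q$ and almost every $w$, it follows that

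$$|Qz|\le\frac{C_Q}{\rho(w)}\,|M_*(w)z|\qquad\text{for all }z\in\mathbb R^r. \tag{11}$$

*Step 2: a transport equation for the link.* Fix $f\in C_c^\infty$, and let $H=\varphi_i(A^TX)V$. The variable $H-E[H\mid W]$ is within $Ch$ of $\varphi_i(W)\tilde V$ in $L^2$. The difference $f(U)-f(\tilde W)$ is within $C_f|Z|^2$ of $-Z\cdot\nabla f(\tilde W)$. Using (A2) and $h/\theta\to0$, we find

$$\theta^{-1}\mathcal E(f,H)=-\int\varphi_i(Ow)\,M\nabla f\,dw+o(1)\ \longrightarrow\ \int f\,\operatorname{div}\big(\varphi_i(O_*\,\cdot)M_*\big),$$

where the divergence is taken row by row.

By (10), and by Lemma 9 applied to $f-f_j$, the norm of this limit is at most $C\sup\|(f-f_j)(U+\lambda Z)\|_4$. Let $f$ converge to $f_j$ boundedly and almost everywhere. Then (7) gives

$$\int f_j\operatorname{div}(\varphi M_*)=0$$

for $\varphi=\varphi_i(O_*\,\cdot)$. By density, the same holds for all $\varphi\in C^1_0(\mathbb R^r)$. Every row $b$ of $M_*$ therefore satisfies

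$$b\cdot\nabla f_j:=\operatorname{div}(bf_j)-f_j\operatorname{div}b=0$$

in the sense of distributions.

*Step 3: removing the coefficient.* We use the commutator lemma of DiPerna and Lions (1989, Lemma II.1). It states that if $b\in W^{1,1}_{\rm loc}$, $f\in L^\infty$, and $\omega_\epsilon$ is a standard mollifier, then

$$(b\cdot\nabla f)*\omega_\epsilon-b\cdot\nabla(f*\omega_\epsilon)\to0\qquad\text{in }L^1_{\rm loc}.$$

Thus $M_*\nabla(f_j*\omega_\epsilon)\to0$ in $L^1_{\rm loc}$. The density $\rho$ is locally bounded below, so (11) gives $Q\nabla(f_j*\omega_\epsilon)\to0$ in $L^1_{\rm loc}$. Hence $Q\nabla f_j=0$ in distributions for every $j$. Since $Q\ne0$, this contradicts minimality. ■

**Proof of Proposition 3(c)** Here $A$ may have any number of columns. There is a unit vector $v$ with $A^Tv=0$ and $|B^Tv|\ge\theta_0/\sqrt r$. Take $j$ and $\pi$ from Lemma 8.

Since $W$ is constant along $v$, Lemma 6(ii) shows that $D_v(\pi\circ B^T)$ is orthogonal to every bounded function of $W$. Its $L^2$ norm is at most $C$. Lemma 8 and the Cauchy–Schwarz inequality therefore give

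$$E[R_jf_j(U)]=\big\|f_j(U)-E[f_j(U)\mid W]\big\|_2^2\ge c_1$$

for a constant $c_1>0$.

We now approximate $f_j(U)$ by the test functions. The densities in $\mathcal D$ are bounded and tight, so some $f\in C_c(\mathbb R^r)$ satisfies $\|(f_j-f)(U)\|_1\le c_1/4$ for all designs. By density of the span of the $\varphi_i$ and compactness of the orthogonal group, there are $i_0$ and $C$ with the following property. For each orthogonal $O'$, some coefficients with $\sum_{i\le i_0}|\alpha_i|\le C$ satisfy

$$\sup_u\Big|f(u)-\sum_{i\le i_0}\alpha_i\varphi_i(O'u)\Big|\le c_1/4 .$$

Let $O'$ be the orthogonal polar factor of $A'^TB$. Then $E|A'^TX-O'U|\le C\theta(A')$. If $\theta(A')$ is small enough, then $f_j(U)$ is within $3c_1/4$ of $\sum_i\alpha_i\varphi_i(A'^TX)$ in $L^1$. Since $|R_j|\le1$, we obtain $\sum_i\alpha_i\Psi^0_{ij}\ge c_1/4$. This proves (c), after increasing $i_0$ so that $i_0\ge j_0$. ■

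### A.4 Estimation

**Proof of Proposition 4** Let $A$ have $d$ columns, and let $k_h$ be the density of $hN$. Put

$$a(w)=E[g_j(Y)k_h(w-A^TX)],\qquad b(w)=E[k_h(w-A^TX)].$$

Then $b$ is the density of $W$, and $E[g_j(Y)\mid W]=(a/b)(W)$. Let $\hat a$ and $\hat b$ be the corresponding means over $n$ samples. Both are unbiased, with variance at most $h^{-d}b(w)/n$ at $w$.

Since $0\le\hat a/\hat b\le1$, we have $b\,|\hat a/\hat b-a/b|\le|\hat a-a|+|\hat b-b|$. Integrate over $|w|\le T$, and use Markov's inequality outside this ball. We obtain

$$E\big(\hat a/\hat b-a/b\big)^2(W)\le2\Big(\frac{(2T/h)^d}{n}\Big)^{1/2}+\frac{d(K^2+1)}{T^2}.$$

Substituting $\hat a/\hat b$ in (4) changes $\Psi_{ij}$ by at most $1+K$ times the $L^2$ error. We then replace the expectation in (4) by a mean over $n$ new samples, with simulated copies of $N$. This adds mean squared error at most $(1+K^2m)/n$.

Since $d,K\le L$, we can choose $T$ and then $n$ of the stated polynomial size so that the total mean squared error is at most $\beta h^2$. Markov's inequality completes the proof. ■

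## Appendix B. Proof of the lower bound

We use a result of Harrow and Montanaro (2013, Sections 3 and 4). Barak et al. (2012) earlier used it to prove hardness of maximizing fourth moments.

**Theorem 10 (Harrow and Montanaro)** *Fix $s>0$. From a 3-SAT formula with $n$ clauses one can compute, in time $\exp(\sqrt n\,\mathrm{polylog}\,n)$, a Hermitian matrix $0\preceq T\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$ with the following properties. If the formula is satisfiable, then $T(a\otimes b)=a\otimes b$ for some unit vectors $a,b$. Otherwise, $\langle a\otimes b,T(a\otimes b)\rangle\le s$ for all unit vectors $a,b$.*

As usual, matrix entries and Gaussian samples are produced to as many bits as the polynomial-time algorithm reads.

**Proof of Theorem 5** *Construction.* Let $0\preceq T\preceq I$. Take standard complex Gaussian vectors $G_1,G_2\in\mathbb C^d$ and $G_3\in\mathbb C^{d^2}$, and a uniform sign $Y$, all independent. Define

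$$X_0=\Big(G_1,\ G_2,\ Y\,T(G_1\otimes G_2)+(I-T^2)^{1/2}G_3\Big).$$

Regard $X_0$ as a real vector, and put $X=X_0+\tau G$, where $G$ is an independent standard real Gaussian vector.

Given $Y$, the vector $X$ is centered with covariance $(\frac12+\tau^2)I$. Each $v\cdot X$ is a polynomial of degree at most two in Gaussian variables, so hypercontractivity gives the uniform exponential moment. After increasing $K$, this implies (A2) and (A3).

Let $\mathcal C_\tau$ consist of these distributions for all $T$ that fix some unit product vector $a\otimes b$. Let $U\in\mathbb C^3=\mathbb R^6$ collect the coordinates of the three blocks of $X$ along $a$, $b$ and $a\otimes b$. For $\tau=0$, the variables $U_1,U_2$ are independent standard complex Gaussians, and $U_3=YU_1U_2$. Hence

$$Y=\operatorname{sign}\operatorname{Re}\big(\overline{U_3}\,U_1U_2\big)\qquad\text{almost surely.} \tag{12}$$

This link is minimal. Its directions of invariance form a subspace that is preserved by changing the sign of any one complex coordinate. If nonzero, that subspace would contain a direction within a single complex coordinate. But along almost every line in such a direction, the cubic in (12) is affine and nonconstant, and so changes sign. This proves (a).

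The law of $(U,Y)$ depends only on $\tau$, and the probability that the equality in (12) fails tends to zero with $\tau$. This proves (b).

*Uninformative frames.* For a unit vector $v$, let $v_3\in\mathbb C^d\otimes\mathbb C^d$ be its third block, and put

$$\nu(v)=\max_{|a|=|b|=1}|\langle a\otimes b,Tv_3\rangle| .$$

This is the largest singular value of a $d\times d$ matrix, so it is computable in polynomial time.

Given $Y$, diagonalizing the quadratic part expresses $v\cdot X$ as

$$\sum_l\big(\beta_l\gamma_l+\lambda_l(\gamma_l^2-1)\big),\qquad \max_l|\lambda_l|\le\nu(v),$$

with independent standard Gaussian variables $\gamma_l$. The logarithm of its characteristic function is

$$\sum_l\Big(-it\lambda_l-\tfrac12\log(1-2it\lambda_l)-\frac{t^2\beta_l^2}{2(1-2it\lambda_l)}\Big).$$

This differs from $-(\frac12+\tau^2)t^2/2$ by at most a constant times $|t|^3\nu(v)$.

Suppose that every column of an $m\times r'$ frame $A$ has $\nu\le2\sqrt s$. Then $\nu\le2\sqrt{r's}$ on the unit sphere of its span. By Lévy's continuity theorem, both conditional laws of $A^TX$ approach the same Gaussian law as $s\to0$, uniformly in $d$, $T$ and $A$. Fix $s$ so small that their bounded-Lipschitz distance is less than $\epsilon$.

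*Reduction.* Suppose that an algorithm as in (c) exists. Given a formula, construct $T$ by Theorem 10, and run the algorithm for its allotted time on simulated samples. Declare the formula satisfiable if it returns a frame with a column $v$ such that $\nu(v)>2\sqrt s$.

For a satisfiable formula, this happens with probability at least $2/3$, by the choice of $s$. For an unsatisfiable formula, $T^2\preceq T$ gives $|T(a\otimes b)|\le\sqrt s$ for all unit $a,b$. Then $\nu(v)\le\sqrt s$ for every unit $v$, and the formula is never accepted. The total time is $\exp(\sqrt n\,\mathrm{polylog}\,n)$, which contradicts randomized ETH. ■
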